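\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TF}{\mathrm{TF}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\fld}[1]{\mathsf{#1}}

\title{The Cost of Exact Computation with Transformer Prompts:\\
Optimal Transport and a Quantitative Pierce--Birkhoff Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transformer with ReLU attention computes a continuous piecewise polynomial function, or spline. Recent work on the Pierce--Birkhoff conjecture shows that every spline with flat walls arises in this way and that some splines with curved walls do not. It leaves open the cost: if a representable spline can be evaluated in polynomial time, does a transformer of polynomial size compute it exactly? We prove that the answer is yes for flat walls and integer coefficients, in every fixed degree, and no in general. For the upper bound, one fixed three-layer transformer suffices, with polynomially many prompt tokens and generated tokens. It writes the weights of virtual networks for itself, at scales that shrink to zero where those weights have to change. In particular, it computes optimal transport costs and minimum-cost flow values exactly, with costs and masses both given as real inputs. For the lower bound, we give a quadratic spline in $n+14$ variables that takes $O(n)$ operations to evaluate and is computed by a transformer, yet requires $\Omega(2^n)$ ReLU evaluations in every network made of ReLUs and smooth maps.
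\end{abstract}

\section{Introduction}

Transformers are increasingly used to carry out algorithms on numerical data. When attention uses the ReLU and generated tokens are fed back as vectors, every operation of the model is an addition, a multiplication or a maximum. The model therefore computes a \emph{spline}: a continuous function that is polynomial on each part of a finite semialgebraic partition. Lai, Lim and Liu \cite{LLL24} observed that the converse would follow from the Pierce--Birkhoff conjecture, which says that every spline is a maximum of minima of polynomials. The conjecture holds when the walls of the partition are hyperplanes \cite{LL25}, and it fails in general \cite{LLR26}.

These results do not determine what exact computation costs. A max--min expression lists every piece of the function, and the splines that occur in algorithms usually have exponentially many pieces. For example, the optimal transport cost is piecewise bilinear in the cost matrix and the marginals, with pieces indexed by spanning trees. An algorithm finds the right piece by branching. A continuous model cannot branch, and replacing a branch by a steep ramp gives wrong answers near the walls. This leads to the following problem.

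\begin{quote}
\emph{Suppose that a spline can be evaluated in polynomial time and that some transformer computes it. Does a transformer compute it exactly with polynomial resources?}
\end{quote}

Hertrich and Sering \cite{HS24} posed the corresponding question for ReLU networks and piecewise linear functions; see also \cite{HL24}. Polynomial-size networks have recently been found for weighted matching, their main test case \cite{VEF26}. For degree two and higher, where the multiplications performed by attention are indispensable, the problem has to our knowledge been open.

Our upper bound starts from an idea of Nakada, Ji, Cai, Zou and Zhang \cite{NJCZZ25}. They showed that a fixed transformer can run, without error, a \emph{virtual} network whose weights are tokens. Their discrete labels are stored as multiples of a scale $S$, which is itself a token entry, and their selection gates are exact as soon as $S$ dominates the numbers passing through them. They take $S$ to be a large constant. We let the computation write virtual weights for itself, at a scale that depends on the input and can vanish. The description of a piece must jump somewhere, but that description multiplied by $S$ need not. We then decompose the spline into corrections, each small enough to pass through the gates at its own scale.

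\paragraph{Our Contributions}
\begin{enumerate}
\item We show that one three-layer transformer computes every polynomial-time spline of fixed degree with flat walls and integer coefficients of polynomial length. The computation is exact on all of $\R^n$, and the prompt and the response have polynomial length. The degree may grow polynomially if the pieces can be found as products of small matrices (Theorem~\ref{thm:flat} and Corollary~\ref{cor:degree}).
\item We answer the general question in the negative. An explicit quadratic spline can be evaluated in linear time and is representable, but needs $\Omega(2^n)$ ReLU evaluations. The bound is unconditional and allows arbitrary depth, real weights and smooth operations (Theorem~\ref{thm:curved}).
\item We obtain exact optimal transport and minimum-cost flow values from polynomial prompts (Corollary~\ref{cor:ot}). We also show that a single discrete decision can save exponentially many continuous tokens (Corollary~\ref{cor:thought}).
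\end{enumerate}

\paragraph{Organization of Paper}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:flat} treats flat walls and Section~\ref{sec:curved} treats curved walls. Section~\ref{sec:app} gives the applications, and Section~\ref{sec:disc} discusses the limits of the results. Complete proofs are in the Appendix.

\subsection{Related Works}

Prompts were used as network weights in \cite{NJCZZ25} in order to approximate smooth functions. Giannou et al.\ \cite{GRSLLP23} built looped transformers that execute instructions stored in their input. Our interpreter, Theorem~\ref{thm:interp}, is a simple member of this family. The main work lies in finding short branch-free programs for it.

\paragraph{Exact Representation Theory}
The qualitative theory is due to \cite{LLL24,LL25,LLR26}, and the depth needed for exact representation of piecewise polynomials is studied in \cite{ENR26}. The counterexample of Lai, Lim and Ren \cite{LLR26} shows that curved walls can make the cost infinite. Theorem~\ref{thm:curved} is a quantitative counterpart in which the cost is finite and exponential. Its proof does not use their example. Reducing a homogeneous function to low-order terms at the origin is a standard device; see \cite[Proposition~2.3]{HBDS23} for degree one.

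\paragraph{Networks for Combinatorial Optimization}
Hertrich and Sering \cite{HS24} gave exact polynomial-size ReLU networks for spanning trees and maximum flows. They asked about minimum-cost flows with either the costs or the demands fixed, since the joint value is not piecewise linear. The closest earlier result to Theorem~\ref{thm:flat} is \cite{VEF26}, which turns polynomial-time linear optimization into a difference of two small linear programs and obtains small ReLU networks for matching. We claim no novelty in degree one, and our point location step may overlap with that construction. Daneshmand \cite{D24} showed that a fixed transformer approximates entropy-regularized optimal transport with an error that decreases with depth. Corollary~\ref{cor:ot} has neither regularization nor error.

We borrow three further tools. Locating a point by repeated Diophantine approximation is due to Frank and Tardos \cite{FT87}; see also \cite{FK00}. Extracting bits with a network goes back at least to \cite{BMM98}. Repairing the failure regions of bit extraction by an order statistic of several copies follows Lu, Shen, Yang and Zhang \cite{LSYZ21}.

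\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and $\sigma(u)=\max\{u,0\}$, applied entrywise to vectors. The largest absolute entry of a vector or matrix is $\|\cdot\|$, and the $\ell^p$ norm is $\|\cdot\|_p$. The standard basis vectors are $e_i$. The function $\sgn$ takes the values $-1,0,1$. Boolean circuits have fan-in two.

\section{Preliminaries}\label{sec:prelim}

\subsection{Transformers}

We use the model of \cite{NJCZZ25}. On tokens $h_j\in\R^D$, a layer first applies the attention map
\[
h_j\mapsto h_j+\sum_{\mu}\sum_{j'}\sigma(\langle Q_\mu h_j,K_\mu h_{j'}\rangle)\,V_\mu h_{j'},
\]
where $\mu$ ranges over the heads. It then applies the feed-forward map $h\mapsto h+W_2\sigma(W_1h)$ to each token. A generation step runs all layers on the current sequence and appends the last output token to that sequence.

The initial sequence consists of $T$ prompt tokens, which do not depend on the input $x\in\R^n$, followed by data tokens that are affine functions of $x$. The transformer \emph{computes $f$ in $L$ steps} if a designated coordinate of the $L$-th generated token equals $f(x)$ for every $x$.

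\subsection{Programs}

A \emph{program} of size $s$ starts from $x_0=0$ and the inputs $x_1,\dots,x_n$. For $n<i\le n+s$ it executes an instruction
\begin{equation}\label{eq:instr}
x_i=\kappa+x_{a_1}+x_{a_2}+\sigma(x_{a_3})+x_{a_4}x_{a_5},\qquad \kappa\in\R,\quad 0\le a_1,\dots,a_5<i,
\end{equation}
and it outputs $x_{n+s}$. It is \emph{integral} if every $\kappa$ lies in $\{-1,0,1\}$. In an integral program, a sum, difference, product, minimum or maximum costs $O(1)$ instructions, and an $\ell$-bit integer constant costs $O(\ell)$.

\subsection{Flat Splines}

For $m\ge n$, let $\mathcal C_m=\{c\in\Z^{n+1}:0<\|c\|\le2^m\}$. Remove from $\R^n$ all sets $\{x:c^\top(x,1)=0\}$ with $c\in\mathcal C_m$. We call the connected components of the remainder \emph{cells}. In the next definition, $c_0$ is an absolute constant fixed in Appendix~\ref{ap:locate}.

\begin{dfn}\label{def:flat}
A continuous $f:\R^n\to\R$ is a \emph{flat spline of complexity $(m,s)$} if the following hold.
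\begin{enumerate}[label=(\roman*)]
\item On each cell, $f$ equals a polynomial
\begin{equation}\label{eq:abp}
e_1^\top M_1(z)\cdots M_m(z)e_1,\qquad z=(x,1),\quad M_j(z)=\sum_{i=1}^{n+1}z_iA_{j,i},
\end{equation}
with $A_{j,i}\in\Z^{m\times m}$ and $\|A_{j,i}\|\le2^m$.
\item A Boolean circuit of size $s$ returns such matrices for the cell containing $u/t$, whenever $u\in\Z^n$ and the integer $t>0$ have at most $c_0m^3$ bits per entry and $u/t$ lies in a cell.
\end{enumerate}
\end{dfn}

The form \eqref{eq:abp} is an algebraic branching program, or equivalently a linear network whose weights depend on the input. With $m$ polynomially large it covers all polynomials of fixed degree with short integer coefficients, and also determinants \cite{MV97}.

\section{Prompting Transformers to Evaluate Flat Splines}\label{sec:flat}

We first reduce the design of prompts to the design of programs.

\begin{thm}\label{thm:interp}
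There is a three-layer transformer $\TF^*$, with token dimension $22$ and at most $15$ heads per layer, that has the following property. For every $n\ge1$ and every program of size $s$, some prompt of $s$ tokens makes $\TF^*$ compute the output of the program in $s$ steps. The prompt lists the instructions, one per token.
\end{thm}

The transformer is the same for all $n$, and the inputs need not be bounded. Our main upper bound supplies the programs.

\begin{thm}\label{thm:flat}
Every flat spline of complexity $(m,s)$ is computed on all of $\R^n$ by an integral program of size $(m+s)^{O(1)}$. The program can be constructed from the Boolean circuit in time $(m+s)^{O(1)}$. Hence $\TF^*$ computes the spline with $T=L=(m+s)^{O(1)}$.
\end{thm}

The number of pieces does not enter the bound. In fixed degree, it is enough to be able to evaluate the function.

\begin{cor}\label{cor:degree}
Fix $k\ge1$, and let $(f_\iota)$ be continuous functions indexed by binary strings. Suppose that $f_\iota$ is a polynomial of degree at most $k$ on each region of a hyperplane arrangement, and that these polynomials and hyperplanes have integer coefficients. Suppose that the number of variables and the bit lengths of the coefficients are polynomial in $|\iota|$, and that $f_\iota(x)$ is computable in polynomial time from $\iota$ and a rational point $x$. Then an integral program for $f_\iota$, and hence a prompt with $T=L=|\iota|^{O(1)}$, can be constructed in polynomial time.
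\end{cor}

\begin{proof}[Proof Sketch for Theorem~\ref{thm:flat}]
After homogenizing, we build a flag of subspaces $V_0\subset V_1\subset\cdots$ that eventually contains $z$. Each step of the flag selects a piece $P_k$, and the last piece is correct at $z$. Continuity of the spline forces $P_{k+1}-P_k$ to vanish on $V_k$.

Let $y$ be the projection of $z$ along $V_k$, and let $r=\|y\|$. The next subspace depends on the direction $y/r$, which is discontinuous at $y=0$. We therefore compute only $r$ times each bit of that direction, and from these, $r$ times each bit of the weights of $P_{k+1}$. Weights written at this scale cannot be applied to $z$, which may be far larger than $r$. However, $P_{k+1}(z)-P_k(z)$ is a sum of outputs of virtual networks whose \emph{inputs} are coordinates of $y$. Every signal in these networks is bounded by a known multiple of $r$, so their gates are exact. Adding the corrections gives the value of the spline. Bit extraction can fail, but for each input it fails in only a few of several copies, and a maximum of minima discards them.
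\end{proof}

The full proofs are in Appendix~\ref{ap:flat}.

\section{Lower Bounds for Splines with Curved Walls}\label{sec:curved}

Our lower bound holds in a much stronger model. In a \emph{smooth program}, each instruction either applies $\sigma$ to an earlier value or applies an arbitrary everywhere defined $C^2$ function to any number of earlier values. Only the ReLUs are counted.

The hard function has the $n+14$ real variables
\[
X=(t,v_1,v_2,v_3,a,b,c,p,\varepsilon_1,\dots,\varepsilon_n),\qquad v_i\in\R^3.
\]
Write $\det v=\det(v_1,v_2,v_3)$, and consider the inequalities
\begin{gather}
16\varepsilon_1>1,\qquad \varepsilon_i>\varepsilon_{i-1}^2\quad(2\le i\le n),\qquad \varepsilon_n<1,\label{eq:chain}\\
\begin{gathered}
\bigl|\|v_i\|_2^2-1\bigr|<\varepsilon_n\quad(i\in[3]),\qquad |p-ab|<\varepsilon_n,\\
|a-v_2^\top v_3|<\varepsilon_n,\qquad |b-v_1^\top v_3|<\varepsilon_n,\qquad |c-v_1^\top v_2|<\varepsilon_n,
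\end{gathered}\label{eq:gram}\\
1+2pc-a^2-b^2-c^2>200\,\varepsilon_n.\label{eq:vol}
\end{gather}
Split each absolute value into two inequalities and homogenize to degree two using $t$. This gives integer quadratic forms $q_1,\dots,q_{n+16}$ such that, at $t=1$, the inequalities say that all $q_j$ are positive. Define
\[
f_n(X)=\begin{cases}\sigma\bigl(\min_jq_j(X)\bigr)&\text{if }t>0\text{ and }\det v>0,\\0&\text{otherwise.}\end{cases}
\]
Evaluating $f_n$ takes $O(n)$ arithmetic operations and comparisons, on polynomials of degree at most three. In particular it takes strongly polynomial time.

\begin{thm}\label{thm:curved}
The function $f_n$ is a quadratic spline, and $\TF^*$ computes it with a finite prompt. Every smooth program that computes $f_n$ contains $\Omega(2^n)$ ReLUs.
\end{thm}

\begin{proof}[Proof Sketch]
The left side of \eqref{eq:vol} is nearly $(\det v)^2$. The inequalities thus keep the determinant away from zero, by a doubly exponentially small margin, without revealing its sign. Since $f_n$ is homogeneous of degree two, a program for it must already be correct to second order at the origin. There a program with $s$ ReLUs can test only the signs of $2^{O(s)}$ linear and quadratic forms. We show that each such form distinguishes the two orientations for only a doubly exponentially small fraction of nearly coplanar triples.
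\end{proof}

The full proof is in Appendix~\ref{ap:curved}.

\section{Consequences for Algorithmic Prompting}\label{sec:app}

The proofs for this section are in Appendix~\ref{ap:app}.

\subsection{Exact Optimal Transport and Minimum-Cost Flow}

A matrix is totally unimodular if all its minors lie in $\{-1,0,1\}$. Incidence matrices of directed graphs and of bipartite graphs are examples \cite{S86}.

\begin{cor}\label{cor:ot}
Given a totally unimodular $p\times q$ matrix $A$, one can construct in polynomial time a prompt with which $\TF^*$ returns
\[
\operatorname{val}(c,b,u)=\min\{c^\top\pi:A\pi=b,\ 0\le\pi\le u\}
\]
for all feasible real data $(c,b,u)$, with $T=L=(p+q)^{O(1)}$. In particular, prompts and responses of polynomial length suffice for:
\begin{enumerate}[label=(\roman*)]
\item the minimum cost of a flow, as a function of costs, demands and capacities;
\item the optimal transport cost, as a function of the cost matrix and both marginals;
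\item the squared $2$-Wasserstein distance between two finitely supported probability measures, as a function of their atoms and weights.
\end{enumerate}
\end{cor}

No ReLU network computes these functions, since a single arc already has value $cb$. The number of tokens depends only on the dimensions of the instance, however close the data are to being degenerate.

\subsection{One Discrete Decision Can Replace Exponentially Many Tokens}

Feeding vectors back to the model, in place of decoded words, has been proposed as a more flexible form of reasoning \cite{H24}. For exact computation, giving up the discrete decoding step can be expensive even when the target is continuous.

\begin{cor}\label{cor:thought}
Consider a transformer with vector feedback, arbitrary real weights, $l$ layers, at most $M$ heads and feed-forward width at most $D'$. Allow ReLU or softmax attention, ReLU or $C^2$ activations, and layer normalization with a positive stabilizer. If it computes $f_n$ using $N$ tokens in total, then
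\[
l\,(M+D')\,N^3=\Omega(2^n).
\]
In contrast, a program of size $O(n)$ computes $f_n$ if it may apply the threshold $u\mapsto\mathbf 1\{u>0\}$ once.
\end{cor}

\section{Discussion}\label{sec:disc}

For splines of fixed degree with flat walls and integer data, giving up branching costs only a polynomial factor. With curved walls it can cost an exponential factor in degree two. The difference appears near points where many walls meet. Flat walls through such a point are resolved by linear tests on the displacement from it. Curved walls can require a test of higher order than the function itself.

The results have three limitations. First, they concern exact real arithmetic. The lower bound says nothing about approximation on a bounded set, and we have not optimized the exponent or the numerical stability of the upper bound. Second, Theorem~\ref{thm:flat} uses integrality. A common denominator can be removed by one final multiplication, but our proof does not cover exponentially many unrelated denominators. Third, $f_n$ is piecewise quadratic, so Theorem~\ref{thm:curved} does not give the piecewise linear lower bound that Hertrich and Sering asked for. We also do not know whether \eqref{eq:abp} can be replaced by general arithmetic circuits. Our proof needs signals that are linear in the small displacement, and the product of two such signals is not.

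\begin{thebibliography}{99}\small
\bibitem{BMM98} P.~Bartlett, V.~Maiorov and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation} 10, 1998.
\bibitem{BG73} Yu.~Brudnyi and M.~Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izvestiya} 7, 1973.
\bibitem{D24} H.~Daneshmand. Provable optimal transport with transformers: The essence of depth and prompt engineering. Preprint, 2024.
\bibitem{ENR26} \emph{Exact neural representation of piecewise polynomials: Optimal depth and function spaces}. arXiv:2612.12557, 2026.
\bibitem{FK00} H.~Fournier and P.~Koiran. Lower bounds are not easier over the reals: Inside PH. \emph{ICALP}, 2000.
\bibitem{FT87} A.~Frank and \'E.~Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. \emph{Combinatorica} 7, 1987.
\bibitem{GRSLLP23} A.~Giannou, S.~Rajput, J.~Sohn, K.~Lee, J.~D.~Lee and D.~Papailiopoulos. Looped transformers as programmable computers. \emph{ICML}, 2023.
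\bibitem{H24} S.~Hao et al. Training large language models to reason in a continuous latent space. Preprint, 2024.
\bibitem{HBDS23} C.~Hertrich, A.~Basu, M.~Di~Summa and M.~Skutella. Towards lower bounds on the depth of ReLU neural networks. \emph{SIAM J. Discrete Math.} 37, 2023.
\bibitem{HL24} C.~Hertrich and G.~Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006.
\bibitem{HS24} C.~Hertrich and L.~Sering. ReLU neural networks of polynomial size for exact maximum flow computation. \emph{Mathematical Programming}, 2024. arXiv:2102.06635.
\bibitem{KB79} R.~Kannan and A.~Bachem. Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix. \emph{SIAM J. Comput.} 8, 1979.
\bibitem{LL25} Z.~Lai and L.-H.~Lim. Pierce--Birkhoff conjecture is true for splines. Preprint, 2025.
\bibitem{LLL24} Z.~Lai, L.-H.~Lim and Y.~Liu. Attention is a smoothed cubic spline. Preprint, 2024.
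\bibitem{LLR26} Z.~Lai, L.-H.~Lim and J.~Ren. Pierce--Birkhoff conjecture is false. arXiv:2609.10420, 2026.
\bibitem{LLL82} A.~K.~Lenstra, H.~W.~Lenstra and L.~Lov\'asz. Factoring polynomials with rational coefficients. \emph{Math. Ann.} 261, 1982.
\bibitem{LSYZ21} J.~Lu, Z.~Shen, H.~Yang and S.~Zhang. Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.} 53, 2021.
\bibitem{MV97} M.~Mahajan and V.~Vinay. Determinant: Combinatorics, algorithms, and complexity. \emph{Chicago J. Theoret. Comput. Sci.}, 1997.
\bibitem{NJCZZ25} R.~Nakada, W.~Ji, T.~Cai, J.~Zou and L.~Zhang. A theoretical framework for prompt engineering: Approximating smooth functions with transformer prompts. arXiv:2503.20561, 2025.
\bibitem{S86} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.
\bibitem{VEF26} \emph{Virtual extended formulations from efficient optimization}. arXiv:2612.21167, 2026.
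\end{thebibliography}

\appendix
\begin{center}{\Large\bfseries Appendix}\end{center}

Appendix~\ref{ap:flat} constructs the interpreter and the programs for flat splines. Appendix~\ref{ap:curved} proves the lower bound, and Appendix~\ref{ap:app} derives the applications. Auxiliary symbols are local to each appendix.

\section{Technical Details and Proofs for Section~\ref{sec:flat}}\label{ap:flat}

\subsection{The Interpreter}

\begin{proof}[Proof of Theorem~\ref{thm:interp}]
A token consists of the constant $1$, three scalars $\fld{addr},\fld{val},\fld{tag}$, an instruction $\fld{ins}\in\R^6$, and working fields $\fld{cur}\in\R^6$, $o\in\R^5$ and $\fld{prod}\in\R$. Let $I_i=(\kappa,a_1,\dots,a_5)$ encode instruction $i$ in \eqref{eq:instr}. We use three kinds of token, all with zero working fields:
\[
\begin{array}{l|cccc}
&\fld{addr}&\fld{val}&\fld{tag}&\fld{ins}\\\hline
\text{prompt token, } n<i\le n+s&0&0&i&I_i\\
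\text{data token, } 1\le i\le n&i&x_i&0&0\\
\text{generated token, } i>n&i&x_i&i&-I_i
\end{array}
\]
Suppose inductively that the sequence contains the prompt and the tokens with addresses $1,\dots,i-1$, where $i>n$. On integers, $\sigma(u+1)-2\sigma(u)+\sigma(u-1)=\mathbf 1\{u=0\}$. Using the constant coordinate, three heads can therefore sum a field over all tokens whose integer key equals an integer query.

In the first layer, each token adds to $\fld{cur}$ the $\fld{ins}$ fields of all tokens whose tag is its own address plus one. The last token receives $I_i$. Every other token receives zero, because it finds either no matching tag or both an instruction and its negative.

In the second layer, for each $k\in[5]$, each token adds to $o_k$ the values of all tokens whose address is the $k$-th address in its field $\fld{cur}$. The last token obtains $o_k=x_{a_k}$, and all others obtain $o=0$. The feed-forward maps of these two layers are identities.

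In the third layer, two heads add to the field $\fld{prod}$ of token $j$ the number
\[
\sum_{j'}\bigl(\sigma(o_{4,j}o_{5,j'})-\sigma(-o_{4,j}o_{5,j'})\bigr)=o_{4,j}\,x_{a_5}.
\]
The feed-forward map sets $\fld{val}$ to $\fld{cur}_1+o_1+o_2+\sigma(o_3)+\fld{prod}$, sets $\fld{addr}$ and $\fld{tag}$ to $\fld{addr}+1$, sets $\fld{ins}$ to $-\fld{cur}$, and clears the working fields. The linear updates use $u=\sigma(u)-\sigma(-u)$. The last output is generated token $i$.
\end{proof}

\subsection{Locating the Input}\label{ap:locate}

Let $f$ have complexity $(m,s)$, and put $d=n+1$, $N=2^m$ and $\mathcal C=\mathcal C_m$. Define $F(x,t)=t^{m+1}f(x/t)$ for $t>0$, and $F(x,t)=0$ for $t\le0$. The \emph{chambers} are the open regions cut out of $\R^d$ by the hyperplanes $c^\perp$ with $c\in\mathcal C$. On each chamber, $F$ is a polynomial
\begin{equation}\label{eq:hom}
P(z)=e_1^\top M_1(z)\cdots M_{m+1}(z)e_1.
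\end{equation}
Indeed, for $t>0$ we append $M_{m+1}(z)=z_dI$ to \eqref{eq:abp}, and for $t<0$ we take zero matrices. These finitely many polynomials all vanish at $t=0$, so $F$ is continuous. We will compute $F(z)$ at $z=(x,1)$.

We use two classical polynomial-time algorithms.
\begin{enumerate}[label=(F\arabic*)]
\item Given $\alpha\in\mathbb Q^d$ and a rational $0<\eta<1$, one can find $v\in\Z^d$ and an integer $1\le q\le2^{d(d+1)/4}\eta^{-d}$ with $\|q\alpha-v\|\le\eta$ \cite[Proposition~1.39]{LLL82}.
\item Given independent $v_1,\dots,v_k\in\Z^d$, one can find a unimodular integer matrix $U$ that maps their span onto $\spn(e_1,\dots,e_k)$ \cite{KB79}.
\end{enumerate}

Put $Q=2^{d^2}(2dN)^d$. A \emph{list} is a sequence of independent vectors $v_1,\dots,v_k\in\Z^d$ with $\|v_j\|\le Q$. Let $V_k$ be its span, and let $\Pi_k=U^{-1}\operatorname{diag}(0_k,I_{d-k})U$, with $U$ from (F2). This is an integer projection with kernel $V_k$, and $\Pi_0=I$. Since it is computed in polynomial time, $\|\Pi_k\|\le G$ for an integer $G=2^{m^{O(1)}}$ that does not depend on the list. Let $K$ be the least integer with $2^K>8d^2GNQ$.

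A list \emph{follows} $z$ if $\sgn(c^\top z)=\sgn(c^\top v_j)$ whenever $c\in\mathcal C$ and $j$ is the first index with $c^\top v_j\ne0$.

\begin{lem}\label{lem:next}
Suppose that $v_1,\dots,v_k$ follows $z$, that $y=\Pi_kz\ne0$, and that $w\in\mathbb Q^d$ satisfies $\bigl\|w-y/\|y\|\bigr\|\le2^{1-K}$. From the list and $w$, one can compute in polynomial time a vector $v_{k+1}$ such that $v_1,\dots,v_{k+1}$ is a list that follows $z$.
\end{lem}

\begin{proof}
Choose a coordinate subspace $W$ complementary to $V_k$. Let $u\in W$ satisfy $w-u\in V_k$, and put $\rho=\|u\|$. Since $\Pi_ky=y$,
\[
dG\rho\ge\|\Pi_ku\|=\|\Pi_kw\|\ge1-dG2^{1-K}\ge\tfrac12.
\]
Apply (F1) to $\alpha=u/\rho$ with $\eta=1/(2dN)$, obtaining $q\le Q$ and $v$. As $\eta<1$, we have $v_i=0$ whenever $u_i=0$, and $\|v\|=q$. Thus $v\in W\setminus\{0\}$, and $v_{k+1}=v$ extends the list.

Let $c\in\mathcal C$ be orthogonal to $V_k$, with $c^\top v\ge1$. Then $q\,c^\top u/\rho\ge1-dN\eta=\frac12$. Also $c^\top w=c^\top u$ and $c^\top z=c^\top y$, because $w-u$ and $z-y$ lie in $V_k$. Hence
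\[
\frac{c^\top z}{\|y\|}\ge\frac{\rho}{2Q}-dN2^{1-K}\ge\frac1{4dGQ}-dN2^{1-K}>0.
\]
If $c^\top v\le-1$, apply this argument to $-c$.
\end{proof}

Next we attach a piece of $F$ to a list. Put $B=dNQ+1$ and
\[
\zeta(u_1,\dots,u_\ell)=\sum_{j=1}^{\ell}B^{\ell-j}u_j.
\]
Suppose that the $u_j$ are integer vectors with $\|u_j\|\le Q$, and let $c\in\mathcal C$. Since $|c^\top u_j|\le B-1$, the number $c^\top\zeta$ has the sign of the first nonzero $c^\top u_j$, and is zero if there is none. In particular, $\zeta(v_1,\dots,v_k,e_1,\dots,e_d)$ lies in a chamber $R_k$.

For $k\ge1$ let $P_k$ be the polynomial of $F$ on $R_k$, and put $P_0=0$. The entries of the point just constructed have $O(m^3)$ bits, which fixes $c_0$. The circuit of Definition~\ref{def:flat} therefore supplies matrices \eqref{eq:hom} for $P_k$. No call is needed if the last coordinate of the point is negative.

\begin{lem}\label{lem:pieces}
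For every list $v_1,\dots,v_{k+1}$, the polynomial $P_{k+1}-P_k$ vanishes on $V_k$. If $k\ge1$, the list $v_1,\dots,v_k$ follows $z$, and $z\in V_k$, then $F(z)=P_k(z)$.
\end{lem}

\begin{proof}
The closure of a chamber is the convex cone obtained by making its defining inequalities weak. By continuity, $F$ equals the polynomial of the chamber on that closure.

For $k=0$, the first claim says that $P_1(0)=0$, which follows from \eqref{eq:hom}. For $k\ge1$, the vectors $\zeta(v_1,\dots,v_j)$, $j\in[k]$, form a basis of $V_k$. By the sign rule, they lie in the closures of both $R_k$ and $R_{k+1}$. Thus $P_k=P_{k+1}$ on the cone they generate. This cone has nonempty interior in $V_k$, so the two polynomials agree on $V_k$.

For the second claim, let $c\in\mathcal C$. If $c\perp V_k$, then $c^\top z=0$. Otherwise $c^\top z$ has the sign that $c$ takes on $R_k$. So $z$ lies in the closure of $R_k$.
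\end{proof}

\subsection{Virtual Networks at a Vanishing Scale}

Let $r\ge0$ and $H\ge1$ be values that a program has already computed. A bit $\beta$ is \emph{written at scale $r$} if the program has computed $r\beta$. An integer is written if the bits of its positive and negative parts are. The gate in part (ii) below is a variant of the function $\psi$ of \cite{NJCZZ25}, with their constant $S$ replaced by the computed value $Hr$.

\begin{lem}\label{lem:virtual}
Integral programs, whose instructions do not depend on the written bits, perform the following tasks.
\begin{enumerate}[label=(\roman*)]
\item If the inputs of a Boolean circuit are written at scale $r$, write its outputs at scale $r$, using $O(1)$ instructions per gate.
\item If an $\ell$-bit integer $a$ is written at scale $r$ and a computed value $u$ satisfies $|u|\le Hr$, compute $au$ using $O(\ell)$ instructions.
\item Suppose that the matrices of a polynomial \eqref{eq:hom} are written at scale $r$. Suppose that $z$ and $y$ have been computed, that $\|y\|\le r$, and that
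\[
H\ge\bigl(dmN\max\{1,\|z\|,\|z-y\|\}\bigr)^{m+1}.
\]
Compute $P(z)-P(z-y)$ using $m^{O(1)}$ instructions.
\end{enumerate}
If $r=0$, all the results are zero.
\end{lem}

\begin{proof}
For (i), use $\min$, $\max$ and $u\mapsto r-u$, with $0$ and $r$ as the constants. For (ii), note that if $|u|\le Hr$, then
\[
\sigma\bigl(u-H(r-r\beta)\bigr)-\sigma\bigl(-u-H(r-r\beta)\bigr)=\beta u.
\]
Apply this to each bit of $a$, and combine the results by Horner's rule.

For (iii), put $z'=z-y$. Telescoping gives
\[
P(z)-P(z')=\sum_{j=1}^{m+1}\sum_{i=1}^d e_1^\top M_1(z')\cdots M_{j-1}(z')\,A_{j,i}\,M_{j+1}(z)\cdots M_{m+1}(z)\,(y_ie_1).
\]
Evaluate each summand from right to left, as a linear network with input $y_ie_1$. A layer increases the norm of the signal by a factor of at most $dmN\max\{1,\|z\|,\|z'\|\}$, so every signal $u$ satisfies $\|u\|\le Hr$. By (ii), we can apply any of the written matrices to $u$. Multiplying the results by coordinates of $z$ or $z'$ and adding them gives the next signal.
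\end{proof}

It remains to write the direction of $y$. Put $E=2^{K+1}G$, $\gamma=d\cdot d!\,E^d$ and $\Lambda=2\gamma^2$. Call a positive integer $\tau$ \emph{bad for $z$} if there are $c,c'\in\Z^d$ with $\|c\|,\|c'\|\le E$ and $c'^\top z\neq0$ such that
\[
\Lambda^{-\tau}<\frac{c^\top z}{c'^\top z}<2\Lambda^{-\tau}.
\]

\begin{lem}\label{lem:bad}
For every $z\in\R^d$, at most $d^2$ integers are bad.
\end{lem}

\begin{proof}
Sort the nonzero integer vectors $c$ with $\|c\|\le E$ by nondecreasing $|c^\top z|$. Extract a basis $c_1,\dots,c_d$ greedily in this order, and put $\rho_j=|c_j^\top z|$. If $c_j$ is the last basis vector at or before $c$, then $c\in\spn(c_1,\dots,c_j)$. By Cramer's rule, its coefficients are at most $d!\,E^d$ in absolute value. Hence $\rho_j\le|c^\top z|\le\gamma\rho_j$.

Every positive ratio $c^\top z/c'^\top z$ therefore lies in one of at most $d^2$ intervals $[\rho_i/(\gamma\rho_j),\gamma\rho_i/\rho_j]$. Two numbers in the same interval differ by a factor of at most $\gamma^2$. Ratios that witness different bad integers differ by a factor greater than $\Lambda/2=\gamma^2$.
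\end{proof}

\begin{lem}\label{lem:round}
For each $\tau\ge1$ there is an integral program of size $(m+\tau)^{O(1)}$ with the following property. Let $y=\Pi z$ for an integer matrix with $\|\Pi\|\le G$, and let $r=\|y\|$. If $r>0$ and $\tau$ is not bad for $z$, then on input $y$ the program writes at scale $r$ integers $J_1,\dots,J_d$ with
\[
|(2^{-K}J_i-1)-y_i/r|\le2^{1-K}.
\]
If $r=0$, all its outputs are zero.
\end{lem}

\begin{proof}
Fix $i$ and let $Y=2^K(y_i+r)\in[0,2^{K+1}r]$. If an integer $0\le J<2^{K+1}$ is written at scale $r$, the program can form $Jr$ and then
\begin{equation}\label{eq:cmp}
\min\bigl\{r,\ \sigma\bigl(\Lambda^\tau(Y-Jr)-r\bigr)\bigr\}.
\end{equation}
Since $r=\pm y_{i'}$ for some $i'$, both $Y-Jr$ and $r$ are values at $z$ of integer linear forms with coefficients at most $E$. As $\tau$ is not bad, their ratio avoids $(\Lambda^{-\tau},2\Lambda^{-\tau})$. So \eqref{eq:cmp} equals $r\,\mathbf 1\{Y/r-J>\Lambda^{-\tau}\}$.

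This condition is monotone in $J$. Binary search, from the highest bit down, writes the largest $J<2^{K+1}$ that satisfies it, or $J=0$ if there is none. In either case $0\le Y/r-J\le2$, which gives the claim. If $r=0$, every value \eqref{eq:cmp} is zero.
\end{proof}

\subsection{Proofs of the Main Statements}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
Let $z=(x,1)$ and compute $H=\bigl(dmN(1+dG)\|z\|\bigr)^{m+1}$. For a positive integer $\tau$, we describe a program that returns $F(z)$ whenever $\tau$ is not bad for $z$.

The program has rounds $k=0,\dots,d-1$ and starts with $y_0=z$. At the start of round $k$ it has computed $y_k$ and $r_k=\|y_k\|$. We maintain the following invariant up to the first $k$ with $y_k=0$: a list $v_1,\dots,v_k$ that follows $z$ is written at scale $r_k$, and $y_k=\Pi_kz$. When $r_k>0$, the round has the following effect.

\begin{enumerate}[label=\textbf{Part (\alph*).},leftmargin=5em]
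\item Lemma~\ref{lem:round} writes an approximation $w$ of $y_k/r_k$.
\item A Boolean circuit computes, from the list and $w$, the vector $v_{k+1}$ of Lemma~\ref{lem:next}, the matrix $\Pi_{k+1}$, and matrices for $P_k$ and $P_{k+1}$. This takes polynomial time and at most two calls to the given circuit, so the new circuit has size $(m+s)^{O(1)}$. We run it at scale $r_k$ by Lemma~\ref{lem:virtual}(i).
\item Since $\|z\|\ge1$ and $\|z-y_k\|\le(1+dG)\|z\|$, Lemma~\ref{lem:virtual}(iii) computes
\[
\Delta_k=\bigl(P_{k+1}(z)-P_{k+1}(z-y_k)\bigr)-\bigl(P_k(z)-P_k(z-y_k)\bigr).
\]
As $z-y_k\in V_k$, Lemma~\ref{lem:pieces} gives $\Delta_k=P_{k+1}(z)-P_k(z)$.
\item Lemma~\ref{lem:virtual}(ii) computes $y_{k+1}=\Pi_{k+1}y_k$. This equals $\Pi_{k+1}z$, because $z-y_k\in V_{k+1}$. Since $r_{k+1}\le dGr_k\le Hr_k$, the same lemma multiplies $r_{k+1}$ by each bit of the new list. This writes the list at scale $r_{k+1}$.
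\end{enumerate}

When $r_k=0$, the same instructions give $\Delta_k=0$ and $y_{k+1}=0$, and all written values remain zero. Let $k^*$ be the first index with $y_{k^*}=0$. We have $1\le k^*\le d$, since $z\ne0$ and $\Pi_d=0$. Then $z\in V_{k^*}$, and Lemma~\ref{lem:pieces} gives
\[
\sum_{k=0}^{d-1}\Delta_k=P_{k^*}(z)=F(z).
\]

Run this program for $\tau=1,\dots,(d^2+1)^2$. Divide the outputs into $d^2+1$ groups of size $d^2+1$, and return the maximum of the group minima. By Lemma~\ref{lem:bad}, at most $d^2$ outputs are wrong. Every group contains a correct output, so no group minimum exceeds $F(z)$. Some group contains only correct outputs, so the result is $F(z)=f(x)$.

All integer constants have $m^{O(1)}$ bits, and every part of the program is constructed in polynomial time. Theorem~\ref{thm:interp} gives the prompt.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:degree}]
Let $f_\iota$ have $n$ variables. Choose $m=|\iota|^{O(1)}$ larger than $n$, $k+2$, $\binom{n+k}{k}$ and all the given bit lengths. Then $f_\iota$ is polynomial on each cell. To put a piece in the form \eqref{eq:abp}, use one coordinate per monomial. Put the coefficients in the first row of $M_1$, form the monomials with $k$ diagonal matrices, follow these by a matrix whose first column consists of ones, and pad with identities.

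Suppose that $x=u/t$ lies in a cell. Then $|c^\top(x,1)|\ge1/t$ for all $c\in\mathcal C_m$. Hence the points
\[
x+\frac{\alpha}{2^{m+1}kt},\qquad \alpha\in\Z_{\ge0}^n,\quad\|\alpha\|_1\le k,
\]
lie in the same cell. By Newton interpolation, values at these points determine a polynomial of degree at most $k$. We can therefore recover the piece in polynomial time. Convert this algorithm to a Boolean circuit and apply Theorem~\ref{thm:flat}.
\end{proof}

\section{Technical Details and Proofs for Section~\ref{sec:curved}}\label{ap:curved}

\subsection{Auxiliary Results}

\begin{lem}\label{lem:jet}
Suppose that $f(\lambda X)=\lambda^2f(X)$ for all $\lambda>0$, and that a smooth program with $s$ ReLUs computes $f$. Then there is a set $\mathcal F$ of at most $2(s+1)2^s$ linear and quadratic forms with the following property. If $\sgn h(X)=\sgn h(X')$ for all $h\in\mathcal F$, then $\sgn f(X)=\sgn f(X')$.
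\end{lem}

\begin{proof}
For a subset $A$ of the ReLUs, replace those in $A$ by the identity and the others by zero. Every value in the modified program is a $C^2$ function $g$ of the input, so
\[
g(\lambda X)=g^{(0)}+\lambda g^{(1)}(X)+\lambda^2g^{(2)}(X)+o(\lambda^2)\qquad(\lambda\downarrow0),
\]
where $g^{(j)}$ is a form of degree $j$. Let $\mathcal F$ consist of the forms $g^{(1)}$ and $g^{(2)}$ of the $s$ ReLU arguments and of the output, for all $A$.

Given $X$, choose $A(X)$ by going through the instructions in order. Include a ReLU exactly when the numbers $g^{(0)},g^{(1)}(X),g^{(2)}(X)$ of its argument are not all zero and the first nonzero one is positive. These numbers depend only on earlier choices.

By induction, corresponding values of the original and modified programs differ by $o(\lambda^2)$ at $\lambda X$. Smooth instructions preserve this because they are locally Lipschitz. At a ReLU, either the first nonzero coefficient determines the sign of the argument for small $\lambda$, or the argument is $o(\lambda^2)$. By homogeneity, $f(X)$ is therefore the value at $X$ of the form $g^{(2)}$ of the output for $A(X)$. If all signs agree at $X$ and $X'$, then $A(X)=A(X')$, and the claim follows.
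\end{proof}

Let $\mathcal M$ be the set of triples $v=(v_1,v_2,v_3)$ of unit vectors in $\R^3$. On $\mathcal M$, define
\[
g(v)=(a,b,c,ab),\qquad a=v_2^\top v_3,\quad b=v_1^\top v_3,\quad c=v_1^\top v_2.
\]
The Gram determinant gives $(\det v)^2=1+2abc-a^2-b^2-c^2$. Let $\Gamma\subset\mathcal M$ be the set of coplanar triples. Let $\mathcal H$ be the space of functions on $\mathcal M$ that are polynomials of degree at most two in the $13$ coordinates of $(v,g(v))$. This space contains $1$ and $(\det v)^2$.

\begin{lem}\label{lem:kernel}
Every $h\in\mathcal H$ that vanishes on $\Gamma$ is a constant multiple of $(\det v)^2$.
\end{lem}

\begin{proof}
Write
\[
h=q(v)+\sum_i\alpha_i(g)^\top v_i+\beta(g),\qquad q(v)=\sum_{i\le j}v_i^\top B_{ij}v_j,
\]
where each $B_{ii}$ is symmetric, each $\alpha_i:\R^4\to\R^3$ is affine, and $\deg\beta\le2$. The orthogonal group $\mathrm O(3)$ preserves $\Gamma$ and $g$. Applying $-I$ shows that the middle sum and $q+\beta$ vanish separately on $\Gamma$.

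\emph{The middle sum.} On $\Gamma$ we have $\sum_i\alpha_i(g)^\top Rv_i=0$ for every $R\in\mathrm O(3)$. Orthogonal matrices span $\R^{3\times3}$, so $\sum_i\alpha_i(g)v_i^\top=0$. Each row of this identity has the form $\sum_i\lambda_i(g)v_i=0$, with scalar affine functions $\lambda_i$. Take
\[
v_1=(\cos\phi,\sin\phi,0),\qquad v_2=(\cos\psi,\sin\psi,0),\qquad v_3=(1,0,0).
\]
Then $a=\cos\psi$, $b=\cos\phi$ and $c=ab+\sin\phi\sin\psi$. Thus $\lambda_i=u_i(a,b)+s_i\sin\phi\sin\psi$, where $u_i\in\spn\{1,a,b,ab\}$ and $s_i\in\R$. The pair $(u_i,s_i)$ determines the affine function $\lambda_i$. The second coordinate of the identity reads
\[
\sin\phi\,\bigl(u_1+s_2(1-a^2)\bigr)+\sin\psi\,\bigl(u_2+s_1(1-b^2)\bigr)=0.
\]
The first summand is odd in $\phi$ and the second is even, so both vanish. Neither $a^2$ nor $b^2$ occurs in $u_1$ or $u_2$. Hence $s_1=s_2=0$ and $u_1=u_2=0$. The first coordinate now gives $u_3+s_3\sin\phi\sin\psi=0$, so $u_3=0$ and $s_3=0$. Therefore every $\alpha_i$ is zero.

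\emph{The quadratic part.} Fix $R\in\mathrm O(3)$ and put $D_{ij}=R^\top B_{ij}R-B_{ij}$. Then $q(Rv)-q(v)=\sum_{i\le j}v_i^\top D_{ij}v_j$ vanishes on $\Gamma$. The set $\Gamma$ is invariant under changing the sign of any one vector. Hence each term with $i<j$ vanishes on $\Gamma$, and so does the sum of the diagonal terms.

Any two unit vectors extend to a coplanar triple, so $D_{ij}=0$ for $i<j$. Fixing $v_2=v_3$ shows that $v_1^\top D_{11}v_1$ is constant on the sphere. Since $D_{11}$ is symmetric with trace zero, $D_{11}=0$. The same holds for $D_{22}$ and $D_{33}$. Every $B_{ij}$ thus commutes with $\mathrm O(3)$ and is a scalar matrix. It follows that $q$ is affine in $(a,b,c)$ on $\mathcal M$.

\emph{Conclusion.} Now $h$ is a polynomial of degree at most two in $(a,b,c,ab)$. Its coefficient of $c^2$ is a constant $-\lambda$, so $h-\lambda(\det v)^2$ is affine in $c$. For all $a,b\in(-1,1)$, this difference vanishes at the two values $c=ab\pm\sqrt{(1-a^2)(1-b^2)}$, both of which occur on $\Gamma$. It is therefore identically zero.
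\end{proof}

We use the Remez inequality of Brudnyi and Ganzburg \cite{BG73} in the following form. If $P\ne0$ is a real polynomial of degree at most $k$ on $[0,1]^e$ and $\eta>0$, then
\begin{equation}\label{eq:remez}
\operatorname{vol}\bigl\{\xi\in[0,1]^e:|P(\xi)|\le\eta\,\textstyle\sup_{[0,1]^e}|P|\bigr\}\le4e\,\eta^{1/k},
\end{equation}
where $e$ denotes the dimension.

\begin{lem}\label{lem:sep}
There is an absolute constant $C$ such that, for every $0<\delta\le\frac12$, there are continuous maps $v^\pm:[0,1]^5\to\mathcal M$ with $\det v^\pm=\pm\delta$ and
\[
\operatorname{vol}\bigl\{\xi:\sgn h(v^+(\xi))\ne\sgn h(v^-(\xi))\bigr\}\le C\delta^{1/40}\qquad\text{for all }h\in\mathcal H.
\]
\end{lem}

\begin{proof}
Take the unit vectors of a fixed plane at angles $0$, $\pi/4+\theta_4$ and $\theta_5$, and apply the rotation with Euler angles $\theta_1,\theta_2,\theta_3$. As $\theta$ ranges over $\R^5$, these triples cover $\Gamma$. Let $v(\xi)$ be the triple with $\theta_j=2\arctan\xi_j$, for $\xi\in[0,1]^5$. Then $\|v_1\times v_2\|_2\ge1/\sqrt2$.

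Let $\nu$ be the unit vector in the direction of $v_1\times v_2$, and put $\tau=\delta/\|v_1\times v_2\|_2<1$. Define $v^\pm(\xi)$ by replacing $v_3$ with $\sqrt{1-\tau^2}\,v_3\pm\tau\nu$. These triples lie in $\mathcal M$, have determinant $\pm\delta$, and are within Euclidean distance $3\delta$ of $v(\xi)$.

For $h\in\mathcal H$, the function $h(v(\xi))$ is a trigonometric polynomial of degree at most four in each $\theta_j$. Hence
\[
\hat h(\xi)=h(v(\xi))\prod_{j=1}^5(1+\xi_j^2)^4
\]
is a polynomial of degree at most $40$. If $\hat h=0$, the trigonometric polynomial vanishes identically, and so $h$ vanishes on $\Gamma$.

Fix a complement $\mathcal U$ of $\spn\{(\det v)^2\}$ in $\mathcal H$ that contains the constants. By Lemma~\ref{lem:kernel}, $\|h\|_*=\sup_{[0,1]^5}|\hat h|$ is a norm on $\mathcal U$. This space is finite-dimensional and consists of Lipschitz functions. So every $h\in\mathcal U$ is $C_1\|h\|_*$-Lipschitz on $\mathcal M$, for an absolute constant $C_1$.

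Now let $h=h_0+\lambda(\det v)^2$ with $h_0\in\mathcal U$. At all the points $v^\pm(\xi)$, it agrees with $h_1=h_0+\lambda\delta^2\in\mathcal U$. If $h_1=0$, the signs never differ. Otherwise, suppose that they differ at $\xi$. Then zero lies in the closed interval between $h_1(v^+(\xi))$ and $h_1(v^-(\xi))$. This gives $|h_1(v(\xi))|\le3C_1\delta\|h_1\|_*$, and hence $|\hat h_1(\xi)|\le3\cdot2^{20}C_1\delta\|h_1\|_*$. Apply \eqref{eq:remez} to $\hat h_1$.
\end{proof}

\subsection{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:curved}]
Let $\Omega$ be the open cone on which all $q_j$ are positive.

\paragraph{Part (a): continuity.}
Let $X\in\Omega$ have $t=1$. By \eqref{eq:chain}, every $\varepsilon_i$ lies in $(0,1)$, and $\varepsilon_n>16^{-2^{n-1}}$. By \eqref{eq:gram}, the remaining coordinates are bounded. Moreover, the Gram matrix of $v$ and the matrix
\[
\begin{pmatrix}1&c&b\\c&1&a\\b&a&1\end{pmatrix}
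\]
have entries of absolute value at most $3$, and corresponding entries differ by less than $\varepsilon_n$. Their determinants differ by at most $6\cdot27\,\varepsilon_n$. Replacing $ab$ by $p$ changes the second determinant by at most $6\varepsilon_n$. Thus \eqref{eq:vol} gives
\begin{equation}\label{eq:margin}
(\det v)^2>32\,\varepsilon_n>16^{-2^{n-1}}.
\end{equation}
One of the forms $q_j$ is $t^2-t\varepsilon_n$, so $t\ne0$ on $\Omega$. Applying \eqref{eq:margin} to $X/t$ shows that $\det v\ne0$ on $\Omega$. The signs of $t$ and $\det v$ are therefore locally constant on $\Omega$. The continuous function $\sigma(\min_jq_j)$ vanishes off $\Omega$ and bounds $f_n\ge0$ from above. Hence $f_n$ is continuous. Its pieces are $0$ and the forms $q_j$.

\paragraph{Part (b): representability.}
Let $K_\pm$ be the closure of $\{X\in\Omega:t=1,\ \pm\det v>0\}$. These sets are compact, and \eqref{eq:margin} shows that they are disjoint. The map $v\mapsto-v$ exchanges them. If they are empty, then $f_n=0$. Otherwise let $\rho>0$ be their distance in the norm $\|\cdot\|$, and let $\mathcal Z\subset K_+$ be a finite $\rho/2$-net of $K_+$. Put
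\[
\Psi(X)=\max_{Z\in\mathcal Z}\sigma\bigl(\rho t-\|X-tZ\|\bigr).
\]
This function vanishes when $t\le0$ and on the positive cone over $K_-$. On the positive cone over $K_+$ we have $\Psi\ge\rho t/2$ and $\min_jq_j\le t^2$. Therefore
\[
f_n=\min\bigl\{\sigma(\textstyle\min_jq_j),\ 4\rho^{-2}\Psi^2\bigr\}.
\]
A program computes the right side, and Theorem~\ref{thm:interp} applies.

\paragraph{Part (c): cost.}
Assume $n\ge4$. Fix $t=1$ and $\varepsilon_i=2^{-2^i-1}$, which satisfy \eqref{eq:chain}. Put $\delta=\sqrt{201\,\varepsilon_n}\le\frac12$ and take the maps $v^\pm$ of Lemma~\ref{lem:sep}. Define $X^\pm(\xi)$ by giving the remaining $13$ coordinates the values $(v^\pm(\xi),g(v^\pm(\xi)))$. The left sides in \eqref{eq:gram} are then zero, and the left side of \eqref{eq:vol} is $201\,\varepsilon_n$. Both points lie in $\Omega$, so
\[
f_n(X^+(\xi))>0=f_n(X^-(\xi))\qquad\text{for all }\xi\in[0,1]^5.
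\]

Suppose that a smooth program with $s$ ReLUs computes $f_n$. By Lemma~\ref{lem:jet}, for every $\xi$ some form in $\mathcal F$ has different signs at $X^+(\xi)$ and $X^-(\xi)$. With $t$ and the $\varepsilon_i$ fixed, each of these forms defines an element of $\mathcal H$. Lemma~\ref{lem:sep} and a union bound give
\[
2(s+1)2^s\cdot C\delta^{1/40}\ge1.
\]
Thus $s+\log_2(s+1)\ge2^n/80-O(1)$, and $s=\Omega(2^n)$.
\end{proof}

\section{Proofs for Section~\ref{sec:app}}\label{ap:app}

We use the following facts from \cite{S86}. Appending signed unit rows or columns preserves total unimodularity. If $B$ is a basis of a totally unimodular matrix $A'$ of full row rank, then $B^{-1}$ and $B^{-1}A'$ have entries in $\{-1,0,1\}$. A feasible and bounded linear program in standard form, with a matrix of full row rank, has a basis that is both primal and dual feasible. Rational linear programs can be solved in polynomial time.

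\begin{proof}[Proof of Corollary~\ref{cor:ot}]
For all real $(c,b,u,\lambda)$, define
\[
g(c,b,u,\lambda)=\min\bigl\{c^\top\pi+\sigma(\lambda)\|A\pi-b\|_1:0\le\pi\le\sigma(u)\bigr\}.
\]
This is the value of a feasible and bounded linear program in standard form, with matrix, costs and right-hand side
\[
A'=\begin{pmatrix}A&I&-I&0\\I&0&0&I\end{pmatrix},\qquad c'=(c,\sigma(\lambda)\mathbf 1,\sigma(\lambda)\mathbf 1,0),\qquad b'=(b,\sigma(u)).
\]
The matrix $A'$ is totally unimodular and has full row rank. A basis $B$ is primal and dual feasible on a closed set of inputs. This set is defined by linear inequalities in $(b,\sigma(u))$ and in $(c,\sigma(\lambda))$, with integer coefficients of absolute value at most $2p$. On it, $g=(c'_B)^\top B^{-1}b'$. Finitely many such sets cover the input space, so $g$ is continuous.

Consider the arrangement of all hyperplanes with integer coefficients of absolute value at most $2p$. On each of its regions, $\sigma(u)$ and $\sigma(\lambda)$ are linear, and each of the inequalities above has a constant truth value. So $g$ is a quadratic polynomial there, with integer coefficients of absolute value at most $2p$. Corollary~\ref{cor:degree} gives a program of polynomial size for $g$.

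Now let $(c,b,u)$ be feasible and set $\lambda=\|c\|_1$, which a program can compute. Clearly $g\le\operatorname{val}$. Delete the redundant rows of $A$ and put the original problem in standard form. An optimal basis gives dual multipliers $y$ for $A\pi=b$ with $\|y\|\le\|c\|_1$, where the deleted rows receive multiplier zero. By duality, every $0\le\pi\le u$ satisfies
\[
\operatorname{val}\le c^\top\pi+y^\top(b-A\pi)\le c^\top\pi+\lambda\|A\pi-b\|_1.
\]
Hence $g=\operatorname{val}$, and Theorem~\ref{thm:interp} gives the prompt.

For (i), let $A$ be the incidence matrix of the directed graph. For (ii), use the incidence matrix of the complete bipartite graph, and set every capacity equal to the total mass. For (iii), first compute the squared distances between the atoms, and then use (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:thought}]
Softmax and stabilized layer normalization are smooth on their whole input spaces, so the unrolled generation is a smooth program. There are at most $N$ generation steps, and each evaluates at most $l(MN^2+D'N)$ ReLUs. Theorem~\ref{thm:curved} gives the lower bound. The last claim follows from
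\[
f_n=\sigma(\textstyle\min_jq_j)\cdot\mathbf 1\{\min\{t,\det v\}>0\}.\qedhere
\]
\end{proof}

\end{document}
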